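# Optimal Complexity of Stochastic Optimization with Inequality and Equality Constraints under Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case cost of finding an approximate KKT point of a smooth nonconvex objective, subject to linear equalities and bounds, is determined when gradients carry additive Gaussian noise. Suppose that the Hessian has spectral norm at most $L$ and nuclear norm at most $rL$, that there are $m$ bounds, that the initial optimality gap is $\Delta$, and that the noise has variance $s^2$ per coordinate. Then
$$\Theta\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\,(r+m)\,s^2}{\epsilon^4}\right)$$
gradient estimates at feasible points are necessary and sufficient, provided that $r$ exceeds an arbitrarily small fixed power of $L\Delta/\epsilon^2$ times a logarithm. Thus each inequality costs as much as one dimension of curvature, while linear equalities cost nothing. The lower bound covers all randomized algorithms and extends to adaptively chosen noise levels and exact function values. Its unconstrained case shows that the stochastic gradient method is optimal under additive noise. This answers a question of Arjevani, Carmon, Duchi, Foster, Srebro, and Woodworth on whether smooth sample functions permit a better rate when each sample is used once.

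## 1 Introduction

We study how much gradient information is needed to solve a constrained stochastic optimization problem, and how much of that need is caused by inequality constraints.

The question comes from the stochastic sequential quadratic optimization (SQP) method of Curtis, Robinson, and Zhou [6]. With equality constraints alone, the SQP direction is affine in the gradient estimate, so it is unbiased [3]. Bounds destroy this property, and the convergence theorem in [6] compensates by requiring a vanishing variance. The experiments in [6] add Gaussian noise of fixed covariance to the true gradient and compare against a method that refines its estimates adaptively [13]. It is natural to ask, for this noise model, whether the bias reflects a cost that every algorithm must pay, and whether adaptive refinement can reduce it.

Much is known about upper bounds. Momentum removes the need for a vanishing variance [9], and complexity guarantees for nonlinear constraints appear in [11, 12]. Over a convex set, mini-batch projected gradient steps need $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ samples, where $\sigma^2$ is the total variance [10]. That bound does not distinguish equalities from inequalities.

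Arjevani et al. [2], building on [5], proved a matching lower bound for unconstrained problems. Their noise depends on the query point. It usually erases the one useful component of the gradient and occasionally magnifies it. Their result therefore does not cover additive noise. For sample gradients that are Lipschitz in mean square, they prove a lower bound of order $\epsilon^{-3}$, which is attained by evaluating each sample at two points [8]. They leave open whether $\epsilon^{-4}$ can be improved with one evaluation per sample. Other related lower bounds concern particular algorithms [7], convex objectives [1, 14], or exact derivatives [4, 15, 18].

### 1.1 Contributions

Let $T=L\Delta/\epsilon^2$ and $D=r+m$. Charge $\min\{1,\epsilon^2/(Ds^2)\}$ for a gradient with noise $\mathcal N(0,s^2I)$, and charge $1/D$ for an exact function value. We prove the following.

- A total charge of $O(T)$ suffices for any prescribed sequence of variances, using the SQP direction of [6] (Theorem 1).
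- A total charge of $\Omega(T)$ is necessary for every randomized algorithm that evaluates the objective at feasible points, even if it chooses the variances adaptively (Theorem 2). This is our main result. For each fixed $J$, it holds once $r$ is of order $T^{1/J}$ times a logarithm.
- Without constraints, $\Omega(L\Delta\sigma^2\epsilon^{-4})$ samples are needed for sample functions $f(x)+\omega^Tx$ evaluated once each, with $\omega$ Gaussian or bounded (Corollary 2). This settles the question from [2].

The difficulty is that additive noise erases nothing. A single sample $u+\omega$ of a hidden unit vector $u$ is already a step that makes nearly unit progress along $u$. However, this step is long, and inequality constraints can forbid it. A *short* vector with a large component along $u$ can only be found by estimating $u$. We construct an objective that forces about $T$ such estimation problems to be solved one after another, all in the same block of variables. A smooth cutoff plays the role of the inequalities in the unconstrained case, and a recursion keeps the rank small.

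Chains of hidden directions, and smooth selectors for the current position in a chain, are ideas from [2, 5]. Bounding the information in a noisy gradient is classical [1, 14]. The upper bound adapts [10], using the trace of the Hessian as an effective dimension as in, e.g., [17]. To our knowledge, the lower bounds for additive noise and their dependence on $r+m$ are new. We make no priority claim for their noiseless special cases.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $[B]=\{1,\dots,B\}$. The $C^1$ norm of a function $\Phi$ is $\sup(|\Phi|+\|\nabla\Phi\|)$. In Section 4, the constants $c_i$, $C_i$, and those hidden by $O(\cdot)$ are absolute.

We use concentration on the sphere [16, Theorem 5.1.4]. There is $c_0\in(0,1]$ such that, for $v$ uniform on the unit sphere of $\mathbb R^q$ and any 1-Lipschitz $\phi$,
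$$\mathbb P\big[\,|\phi(v)-\mathbb E\phi(v)|\ge t\,\big]\le 2e^{-c_0qt^2}. \tag{1}$$

### 1.3 Organization

Section 2 defines the problems and the oracle. Section 3 gives the algorithm. Section 4 proves the upper and lower bounds, and Section 5 discusses what remains open.

## 2 Setting

We consider
$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X=\{x\in\mathbb R^n: c(x)=0,\ \underline x\le x\le\overline x\}, \tag{2}$$
where $c$ is affine and bounds may be infinite. The set $\mathcal X$ and a point $x_1\in\mathcal X$ are known. We denote by $\mathcal P(L,\Delta,r,m)$ the class of problems, in any dimension, that satisfy the following.

**Assumption 1.** At most $m$ bounds are finite. The function $f$ is twice continuously differentiable, $f(x_1)-\inf_{\mathcal X}f\le\Delta$, and for all $x$,
$$\|\nabla^2f(x)\|\le L\quad\text{and}\quad\|\nabla^2f(x)\|_*\le rL.$$

The nuclear-norm condition is automatic when $r=n$, or more generally when the Hessian has rank at most $r$.

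An algorithm is any measurable randomized procedure that knows the parameters, accesses $f$ as follows, and returns a point of $\mathcal X$.

**Assumption 2.** Every call is made at a point $x\in\mathcal X$. In a *gradient call*, the algorithm selects $s\ge0$ and receives $\nabla f(x)+sZ$, where $Z\sim\mathcal N(0,I)$ is independent of the past. In a *value call*, it receives $f(x)$.

For affine $c$, the iterates of [6] stay in $\mathcal X$ if they start there. Averaging $b$ gradient calls is equivalent to one call with variance $s^2/b$, so the model includes adaptive batch sizes.

Let $P$ be the projection onto $\mathcal X$. The goal is to return $x$ with
$$\chi(x):=L\,\big\|P(x-\nabla f(x)/L)-x\big\|\le\epsilon .$$
Thus $\chi$ is $L$ times the length of the exact SQP direction with Hessian approximation $LI$. It never exceeds the distance from $-\nabla f(x)$ to the normal cone, so our lower bounds also apply to that KKT residual.

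Throughout, $T=L\Delta/\epsilon^2$ and $D=r+m$. The *charge* of a gradient call is $\min\{1,\epsilon^2/(Ds^2)\}$, and that of a value call is $1/D$.

## 3 Algorithm

The method below accepts any prescribed sequence of variances $s_1^2,s_2^2,\dots$ and uses no function values.

**Algorithm 1.** Set $M=\lceil64T\rceil$. For $k=1,\dots,M$:

1. Make the next gradient calls of the sequence at $x_k$, stopping once these calls satisfy $\sum_i s_i^{-2}\ge80D/\epsilon^2$.
2. Let $g_k$ be the average of the answers with weights proportional to $s_i^{-2}$. An exact answer is used alone.
3. Compute $d_k=\arg\min\{g_k^Td+\frac L2\|d\|^2: x_k+d\in\mathcal X\}$ and set $x_{k+1}=x_k+d_k$.

Return one of $x_1,\dots,x_M$, chosen uniformly at random.

## 4 Analysis

We first prove the upper bound. We then construct the hard problems, locate their approximate stationary points, and bound how quickly an algorithm can reach them.

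### 4.1 Subproblems and the Upper Bound

The proof below shows where $m$ enters. The subproblem acts nonlinearly on at most $m$ components of the noise. The remaining components matter only through the curvature of $f$.

**Theorem 1.** *On every problem in $\mathcal P(L,\Delta,r,m)$, Algorithm 1 uses total charge at most $81\lceil64T\rceil$. If the prescribed sequence supplies this much charge, then the algorithm terminates, and its output satisfies $\chi\le\epsilon$ with probability at least $3/4$.*

*Proof.* Until step 1 stops, its calls have total charge less than 80. Hence each iteration has charge at most 81. Given the past, $e=g_k-\nabla f(x_k)$ has law $\mathcal N(0,\bar s^2I)$ with $\bar s^2\le\epsilon^2/(80D)$.

Let $\mathcal V$ be the null space of the Jacobian of $c$. Let $\mathcal V_0\subseteq\mathcal V$ consist of the vectors that vanish in every coordinate having a finite bound. Then $\mathcal V_1=\mathcal V\cap\mathcal V_0^\perp$ has dimension at most $m$. The components $e_0,e_1$ of $e$ in $\mathcal V_0,\mathcal V_1$ are independent. The projection $P$ ignores translations orthogonal to $\mathcal V$ and commutes with translations in $\mathcal V_0$, so
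$$x_{k+1}=\bar x-e_0/L,\qquad \bar x=P\big(x_k-(\nabla f(x_k)+e_1)/L\big).$$
The projection inequality, smoothness, and nonexpansiveness give
$$f(\bar x)\le f(x_k)-\tfrac L4\|\bar x-x_k\|^2+\tfrac1L\|e_1\|^2,\qquad \chi(x_k)\le L\|\bar x-x_k\|+\|e_1\|.$$
Therefore $\chi(x_k)^2\le8L(f(x_k)-f(\bar x))+10\|e_1\|^2$.

Let $Z_0$ be standard Gaussian on $\mathcal V_0$, and let $\Pi$ be the projector onto $\mathcal V_0$. For fixed $\bar x$, Gaussian integration by parts yields
$$\tfrac{d}{dt}\,\mathbb Ef(\bar x+\sqrt t\,Z_0)=\tfrac12\,\mathbb E\operatorname{tr}\big(\Pi\nabla^2f(\bar x+\sqrt t\,Z_0)\big)\le\tfrac12rL.$$
Thus $\mathbb Ef(x_{k+1})\le\mathbb Ef(\bar x)+r\bar s^2/(2L)$, and
$$\mathbb E\chi(x_k)^2\le8L\,\mathbb E[f(x_k)-f(x_{k+1})]+(4r+10m)\bar s^2 .$$
Averaging over $k$ bounds the mean of $\chi^2$ at the output by $8L\Delta/M+\epsilon^2/8\le\epsilon^2/4$. Markov's inequality completes the proof. ∎

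For the lower bound it is convenient to use a second measure. Call $z\in\mathcal K$ *$\delta$-stationary* for $\Phi$ on a closed convex set $\mathcal K$ if
$$\nabla\Phi(z)^T(z'-z)\ge-\delta\|z'-z\|\quad\text{for all }z'\in\mathcal K. \tag{3}$$

**Lemma 1.** *If $\chi(x)\le\epsilon$, then $x^+=P(x-\nabla f(x)/L)$ is $2\epsilon$-stationary for $f$ on $\mathcal X$, and $\|x^+-x\|\le\epsilon/L$.*

*Proof.* The distance bound is the definition of $\chi$. The vector $g=\nabla f(x)+L(x^+-x)$ satisfies $g^T(x'-x^+)\ge0$ for all $x'\in\mathcal X$. Also, $\|g-\nabla f(x^+)\|\le2L\|x^+-x\|\le2\epsilon$. ∎

### 4.2 A Family of Hard Problems

Fix an even integer $B\ge2$ and dimensions $p\le q$. We define recursively a pair of functions $(U,S)$, called a *lock*. The function $U$ is subtracted from a quadratic to form the objective, and $S=1$ signals that the lock is open. Opening a lock of depth 0 requires estimating a hidden vector in $\mathbb R^q$, called a *key*. Opening a lock of depth $j$ requires opening at least $B/2$ locks of depth $j-1$ in order.

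**Scalar functions.** Fix a $C^\infty$ function $\theta$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\theta'>0$ on $(0,1)$. Put $\theta_1=\sup\theta'\ge1$, and define
$$\Psi(a)=\theta\big(\tfrac{2a-1}{7}\big),\qquad \Xi(a)=15\big(\arctan a+\tfrac\pi2\big).$$
Then $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi'>0$ on $[1,3]$. Also, $0<\Xi<48$, $0<\Xi'\le15$, and $\Xi'\ge3$ on $[-2,2]$.

For $a\in\mathbb R^B$ and $t\in[B]$, let
$$\Gamma_t(a)=\Big(1-\theta\Big(\sum_{i<t}\theta(3-a_i)\Big)\Big)\,\theta(2-a_t).$$
These functions select the first small coordinate of $a$.

**Lemma 2.** *At each point at most one $\Gamma_t$ is nonzero, and all derivatives of the others vanish. Moreover, $\|\nabla\Gamma_t\|$ and $\|\nabla^2\Gamma_t\|$ are at most a constant $C_1$. If $a_t<1$ and $a_i>3$ for all $i<t$, then $\Gamma_t=1$ near $a$.*

*Proof.* If $\Gamma_t(a)\ne0$, then $a_t<2$. Hence $\theta(3-a_t)=1$, and $\Gamma_{t'}(a)=0$ for all $t'>t$. Every derivative of $\theta$ vanishes where $\theta\in\{0,1\}$, so $\Gamma_t$ is flat wherever it is zero.

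Where $\Gamma_t\ne0$, the sum $Q=\sum_{i<t}\theta(3-a_i)$ is less than 1. Since $\theta\ge0$, Taylor's theorem gives $(\theta')^2\le2\sup|\theta''|\,\theta$. Therefore $\|\nabla Q\|^2\le2\sup|\theta''|$ there. The Hessian of $Q$ is diagonal with bounded entries, and the derivative bounds follow. The last claim is immediate. ∎

We now fix some absolute constants, in this order. Choose $K$ with
$$K\min_{[1,3]}\Psi'\ge49C_1+5, \tag{4}$$
and set
$$\lambda^2=K+49,\quad G=K\theta_1+49C_1+15+96\lambda^2\theta_1^2,\quad C_a=1+6\theta_1,\quad R=3(GC_a+1).$$
We also put $\Lambda=\lambda\sqrt B$.

**Blocks and features.** Variables are arranged in blocks of two kinds.

- A *free block* has variable $z=y$, no constraints, and $\nu(z)=\|y\|$.
- A *conic block* has variable $z=(y,\tau)\in\mathbb R^q\times\mathbb R$, the $2q$ inequalities $\sqrt q\,|y_i|\le\tau$, and $\nu(z)=|\tau|$.

In both cases, feasible points satisfy $\|y\|\le\nu(z)$ and $\|z\|\le\sqrt2\,\nu(z)$. On a product of blocks, $\Omega$ denotes the sum of the quadratics $\frac12\nu^2$.

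A vector $v$ with $\|v\|\le1$ defines a *feature* of a block,
$$a_v(z)=\theta\Big(2-\frac{\nu(z)^2+(v^Ty)^2}{R^2}\Big)\,v^Ty .$$
The quadratic in the numerator has Hessian norm at most 4. Where the cutoff is nonzero, this quadratic has gradient norm at most $4R$, and $|v^Ty|\le\sqrt2R$. Hence $\|\nabla a_v\|\le C_a$ and $\|\nabla^2a_v\|=O(1)$ everywhere. For feasible $z$,
$$\nu(z)\le R/2\ \Longrightarrow\ a_v=v^Ty\ \text{ near }z, \tag{5}$$
$$a_v(z)\ge\tfrac12\ \Longrightarrow\ y\ne0\ \text{ and }\ v^Ty\ge\|y\|/(3R). \tag{6}$$
The conclusion of (6) is unaffected by rescaling $z$.

**Locks.** A lock of depth 0 is defined on one block with $y\in\mathbb R^q$, either free or conic, called the *key block*. Given a key $u$, set
$$U(z)=\tfrac1{49}\,\Xi(a_u(7z)),\qquad S(z)=\theta(2a_u(7z)-1).$$

A lock of depth $j\ge1$ is built from $B$ locks $(U_t,S_t)$ of depth $j-1$, called its children. The children have separate hidden vectors but are functions of *the same* variable $z$. Add $B$ free blocks $w_1,\dots,w_B\in\mathbb R^p$, with hidden vectors $v_t$ and features $a_t=a_{v_t}(w_t)$. Define
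$$\tilde U(w,z)=K\sum_{t=1}^B\Psi(a_t)+\sum_{t=1}^B\Gamma_t(a)\big(U_t(z)+\Xi(a_t)S_t(z)\big), \tag{7}$$
$$\tilde S(w)=\theta\Big(\frac2B\sum_{t=1}^B\theta(a_t-1)-1\Big),$$
and rescale:
$$U(w,z)=\Lambda^{-2}\,\tilde U(\Lambda w,\Lambda z),\qquad S(w,z)=\tilde S(\Lambda w). \tag{8}$$

A lock of depth $j$ has $jBp$ variables outside the key block and at most $3B^j$ hidden vectors, including the keys. Its feasible set $\mathcal K$ is a cone.

### 4.3 Properties of the Hard Problems

We begin with regularity. Part (c) of the next lemma says that each key has only a small effect on the gradient, wherever the gradient is evaluated.

**Lemma 3.** *There is $C_2\ge1$ such that every lock of depth $j$ with hidden vectors of norm at most 1 satisfies the following.*

*(a) $U$ and $S$ take values in $[0,1]$.*

*(b) Their gradients and Hessians have norm at most $C_2^{j+1}$.*

*(c) Replacing one key by zero changes each of $U$ and $S$ by at most $C_2^{j+1}\Lambda^{-j}$ in $C^1$ norm.*

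*(d) If the key block $(y,\tau)$ is conic, then at each point $\nabla^2_{yy}U$ and $\nabla^2_{yy}S$ are multiples of $uu^T$ for a single key $u$.*

*Proof.* At depth 0, all four claims follow from the formulas and the bounds on $a_u$. Suppose they hold at depth $j-1$.

By Lemma 2, $0\le\tilde U\le KB+49\le\Lambda^2$, which gives (a).

The first sum in (7) is separable across blocks, so it has gradient $O(\sqrt B)$ and Hessian $O(1)$. At each point only one term of the second sum contributes, so its gradient and Hessian are $O(C_2^j)$. The gradient of $\tilde S$ is $O(B^{-1/2})$, and its Hessian is $O(B^{-1})$. After (8), all four derivatives are $O(C_2^j)$. The implied constants do not depend on $C_2$, so (b) holds if $C_2$ is large enough.

Changing a key in child $t$ leaves $S$ unchanged. It changes $\tilde U$ by $\Gamma_t(\delta U_t+\Xi(a_t)\,\delta S_t)$, where $\delta U_t$ and $\delta S_t$ are the changes in that child. This has $C^1$ norm $O(C_2^j\Lambda^{-(j-1)})$. The rescaling (8) multiplies that norm by at most $\Lambda^{-1}$, proving (c).

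Finally, $S$ does not depend on $y$, and $\nabla^2_{yy}\tilde U$ is a linear combination of $\nabla^2_{yy}U_t$ and $\nabla^2_{yy}S_t$ for one $t$. This proves (d). ∎

Next we show that a lock is open at every approximate stationary point. The parameter $\xi$ accounts for the coupling to a parent lock.

**Lemma 4.** *Consider a lock of depth $j$ whose hidden vectors are unit vectors and whose keys satisfy $\|u\|_1\ge\frac34\sqrt q$. For any $\xi\in[0,48]$, every $(\Lambda^{-j}/70)$-stationary point of $\Omega-U-\xi S$ on $\mathcal K$ has $S=1$.*

*Proof.* *Depth 0.* After multiplying the point by 7, we have a $\frac1{10}$-stationary point $z$ of
$$\tfrac12\nu^2-\Xi(a)-49\xi\,\theta(2a-1),\qquad a=a_u(z).$$
We must show that $a\ge1$. Put $\kappa=\Xi'(a)+98\xi\theta'(2a-1)\in(0,G]$. Taking $z'=0$ in (3) gives
$$\nu^2\le\kappa\nabla a_u(z)^Tz+\tfrac1{10}\|z\|.$$
Thus $\nu\le\sqrt2(GC_a+1)\le R/2$. By (5), $a=u^Ty=\nabla a_u(z)^Tz$, so
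$$\kappa a\ge\nu(\nu-0.15). \tag{9}$$

Let $z^*=u$ for a free block and $z^*=(\operatorname{sign}(u)/\sqrt q,\,1)$ for a conic block. Then $z^*$ is feasible, $\nu(z^*)=1$, and its $y$-component has inner product at least $\frac34$ with $u$. Taking $z'=z+z^*$ in (3) gives
$$\nu\ge0.75\kappa-0.15. \tag{10}$$

If $a<-2$, then $\nu\ge|a|>2$, which contradicts (9). If $-2\le a<1$, then $\kappa\ge3$, and (10) gives $\nu\ge0.7\kappa$ and $\nu-0.15\ge0.65\kappa$. Then (9) gives $a\ge0.455\kappa>1$, again a contradiction.

*Depth $j\ge1$.* After multiplying the point by $\Lambda$, we have a $(\Lambda^{-(j-1)}/70)$-stationary point $(w,z)$ of $\Omega-\tilde U-\xi\Lambda^2\tilde S$. The partial derivative of $\tilde U+\xi\Lambda^2\tilde S$ with respect to $a_t$ is
$$\kappa_t=K\Psi'(a_t)+\Gamma_t\,\Xi'(a_t)S_t+\xi\Lambda^2\partial_t\tilde S+\sum_i\partial_t\Gamma_i\,\big(U_i+\Xi(a_i)S_i\big).$$
The first three terms are nonnegative, and the third is at most $96\lambda^2\theta_1^2$. By Lemma 2, the last sum has absolute value at most $49C_1$. Hence $|\kappa_t|\le G$.

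Stationarity in the free block $w_t$ gives $\|w_t-\kappa_t\nabla a_t\|\le1$. So $\|w_t\|\le R/3$, and (5) applies. Taking the inner product with $v_t$ yields
$$|a_t-\kappa_t|\le1. \tag{11}$$
If $a_t\in[1,3]$, then $\kappa_t\ge5$ by (4), contradicting (11). Thus no $a_t$ lies in $[1,3]$.

Suppose that some $a_t<1$, and take the first such $t$. Near the point, $\Gamma_t=1$ and the other selectors vanish. Hence $z$ is $(\Lambda^{-(j-1)}/70)$-stationary for $\Omega-U_t-\Xi(a_t)S_t$. By induction $S_t(z)=1$, so $\kappa_t\ge\Xi'(a_t)$. But $\Xi'(a)-a\ge2$ for all $a<1$, contradicting (11). Therefore every $a_t$ exceeds 3, and $\tilde S=1$. ∎

We now describe the order in which hidden vectors are revealed. We partition them into an ordered list of *groups* and designate some vectors as *watched*. At depth 0, the only group consists of the key, which is watched. At positive depth, with $h=B/2$, the list is
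$$\text{groups of child }1,\ \{v_1\},\ \dots,\ \text{groups of child }h-1,\ \{v_{h-1}\},\ \text{groups of child }h,\ \text{final group}.$$
The final group contains $v_h,\dots,v_B$ and all vectors of children $h+1,\dots,B$. The watched vectors are $v_1,\dots,v_B$ and the watched vectors of children $1,\dots,h$. At depth $j$, exactly $(B/2)^j$ groups consist of a single key. We call them *key groups*.

**Lemma 5.** *Regard $U$ and $S$ as functions of the values of all features, and fix a group index $i$. Consider the set on which the features of all watched vectors in groups $i,i+1,\dots$ are less than $\frac12$. On this set $S=0$, and $U$ does not depend on any feature from groups $i+1,i+2,\dots$.*

*Proof.* The claim is clear at depth 0. At positive depth, there is $t\le B/2$ such that group $i$ either belongs to child $t$ or is the group of $v_t$. In both cases $a_t,\dots,a_B<\frac12$. It follows that $\tilde S=0$, that $\Psi(a_{t'})=0$ for $t'\ge t$, and that $\Gamma_{t'}=0$ for $t'>t$. Moreover, $\Gamma_t$ depends only on $a_1,\dots,a_{t-1}$.

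Apart from terms that involve only groups before $i$, (7) therefore reduces to $\Gamma_t(U_t+\Xi(a_t)S_t)$. If $i$ is the group of $v_t$, this involves no later group. Otherwise, the induction hypothesis shows that $S_t=0$ and that $U_t$ does not depend on later groups. ∎

### 4.4 The Lower Bound

Our last lemma bounds the cost of finding one key. It permits many more gradient calls than there are dimensions, which is necessary when the variance per coordinate is fixed. Set $c_1=c_0/(108R^2)$.

**Lemma 6.** *Let $y\in\mathbb R^q$ be a block of coordinates of $x$, and let $u$ be uniform on the unit sphere of $\mathbb R^q$. Let $\{f_u\}$ and $f_0$ be known functions. Suppose that $f_u(x)$ depends on $u$ only through $u^Ty$, and that $\|\nabla f_u-\nabla f_0\|\le\gamma$ everywhere.*

*Consider a randomized procedure that makes at most $N\ge1$ calls to $f_u$ and then outputs a point. Call a query or output point* early *if the calls answered before it include at most $c_1q$ value calls and their gradient calls satisfy $\sum_k\gamma^2/s_k^2\le c_1q$. Then the probability that some early point satisfies*
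$$y\ne0\quad\text{and}\quad u^Ty\ge\|y\|/(3R) \tag{12}$$
*is at most $2(N+1)e^{-c_1q}$.*

*Proof.* We may assume $c_1q\ge1$, since otherwise the bound exceeds 1. Stop the procedure just before it receives an answer that would break either limit. Let $\mathbb P$ be the joint law of $u$ and the stopped run. Let $\mathbb Q$ be the law obtained when gradient calls are answered using $f_0$, while value calls still use $f_u$.

Write $\delta_k=(\nabla f_u(x_k)-\nabla f_0(x_k))/s_k$, and let $Z_k$ be the standard Gaussian noise under $\mathbb Q$. The likelihood ratio is
$$Y=\exp\Big(\sum_k\big(\delta_k^TZ_k-\tfrac12\|\delta_k\|^2\big)\Big),$$
where the sum runs over the answered gradient calls. Successive conditioning shows that $Y^2\exp(-\sum_k\|\delta_k\|^2)$ has $\mathbb Q$-mean 1. Hence $\mathbb E_{\mathbb Q}Y^2\le e^{c_1q}$.

Fix $k$. Under $\mathbb Q$, the $k$th point depends on $u$ only through at most $c_1q$ adaptively chosen inner products. Append its own $y$-component to those directions, orthonormalize in order, and pad the list to $b=\lfloor c_1q\rfloor+1\le2c_1q$ vectors.

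Given the earlier inner products, the remaining component of $u$ is uniform on a sphere in the orthogonal complement. So the $b$ inner products have the same law as the first $b$ coordinates of $u$. Their Euclidean norm has mean at most $\sqrt{2c_1}\le1/(6R)$, whereas (12) forces it to be at least $1/(3R)$. By (1), this has $\mathbb Q$-probability at most $2e^{-3c_1q}$.

A union bound over the points and the Cauchy–Schwarz inequality bound the desired probability by
$$\big(2(N+1)e^{-3c_1q}\,e^{c_1q}\big)^{1/2}\le2(N+1)e^{-c_1q}.\qquad∎$$

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $C>1$ with the following property. Let $J,N,r\ge1$ and $m\ge0$ be integers, and suppose that $T=L\Delta/\epsilon^2$ satisfies*
$$T\ge C^J\qquad\text{and}\qquad r\ge C\,J\,T^{1/J}\log(NT).$$
*Consider any algorithm that always makes at most $N$ calls, of total charge at most $C^{-J}T$. Then there is a problem in $\mathcal P(L,\Delta,r,m)$ on which its output satisfies $\chi\le\epsilon$ with probability at most $1/4$.*

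*The problem has $r+m$ variables, its feasible set is a cone, and its objective is $C^\infty$ with Hessian rank at most $r$. If $m=0$, it is unconstrained.*

*Proof.* **Parameters.** Put $L_J=1+C_2^{J+1}$. Fix $C_3\ge3$ such that $C_3^J\ge140^2L_J\lambda^{2J}$ for all $J\ge1$. Let $B$ be the largest even integer not exceeding $T^{1/J}/C_3$. For $C\ge2C_3$, we have $B\ge2$ and
$$(2C_3)^{-J}\,T\le B^J\le C_3^{-J}\,T. \tag{13}$$

Let $p=\lceil C_4\log(NT)\rceil$, with $C_4$ chosen below, and let $q=\lfloor\max\{r,m\}/2\rfloor$. If $C$ is large in terms of $C_4$, then
$$2JBp+3\le r,\qquad q\ge p,\qquad q\ge D/6.$$

Take a lock $(U,S)$ of depth $J$, with a conic key block if $m\ge r$ and a free one otherwise. Draw its hidden vectors independently and uniformly from their unit spheres. There are at most $3B^J\le T$ of them. Define
$$f(x)=\Delta\,(\Omega-U)(x/\mu),\qquad \mu=\sqrt{\Delta L_J/L},\qquad \mathcal X=\mathcal K,\qquad x_1=0 .$$

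**Membership in the class.** Lemma 3 gives $\|\nabla^2f\|\le L$ and $f(0)-\inf f\le\Delta$. With a free key block, there are $JBp+q\le r$ variables. With a conic one, Lemma 3(d) bounds the Hessian rank by $2(JBp+1)+1\le r$.

To put a conic block in the form (2), use the variables
$$y_i^\pm=(\tau/\sqrt q\pm y_i)/\sqrt2 .$$
This is an isometry onto the subspace on which $y_i^++y_i^-$ is the same for all $i$. The inequalities become the $2q\le m$ bounds $y^\pm\ge0$. Extend $f$ to be constant in directions orthogonal to this subspace, and add unused free variables to reach dimension $r+m$. Noise in the added directions carries no information, so we continue in the original coordinates.

**What a successful output must satisfy.** Let $\ell$ be the number of groups. Let $E_i$ be the closed set of points $x$ at which some watched feature of group $i$, scaled as it appears in $f$, is at least $\frac12$. Let $f^{(i)}$ be obtained from $f$ by setting all vectors in groups after $i$ to zero. By Lemma 5,
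$$f=f^{(i)}\ \text{ on the open complement of }\ E_i\cup\dots\cup E_\ell . \tag{14}$$

Each key has $\mathbb E\|u\|_1/\sqrt q\ge\sqrt{2/\pi}>0.79$. By (1), the hypothesis of Lemma 4 therefore fails with probability at most $2Te^{-c_0q/625}$. Suppose that it holds and that $\chi(x)\le\epsilon$.

The gradient of $f$ is that of $\Omega-U$ multiplied by $\Delta/\mu=\epsilon\sqrt{T/L_J}$. By Lemma 1 and (13), $x^+/\mu$ is stationary for $\Omega-U$ with tolerance
$$2\sqrt{L_J/T}\le\Lambda^{-J}/70.$$
So $S(x^+/\mu)=1$. Lemma 3(b) then gives
$$S(x/\mu)\ge1-\frac{L_J\,\epsilon}{L\mu}=1-\sqrt{L_J/T}>0.$$
By Lemma 5, $x\in E_\ell$.

**An auxiliary run.** Let $\hat x_1,\hat x_2,\dots$ be the query points, followed by the output. Put $E_{\ell+1}=\emptyset$ and $f^{(\ell+1)}=f$. Define a state by $i_0=1$ and
$$i_k=i_{k-1}+\mathbf 1[\hat x_k\in E_{i_{k-1}}].$$
In the auxiliary run, call $k$ is answered using $f^{(i_k)}$. The noise and the internal randomness are the same as in the true run.

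Say that a *jump* occurs if $\hat x_k\in E_i$ for some $k$ and some $i>i_{k-1}$. If the auxiliary run has no jump, then (14) shows by induction that it coincides with the true run.

The event $\{i_{k-1}<i\}$, and the point $\hat x_k$ on this event, are determined by the noise, the internal randomness, and the groups before $i$. They are thus independent of group $i$. By (1) and (6), a jump has probability at most $2(N+1)Te^{-c_1p}$.

**The cost of each key.** By Lemma 3(c) and (13), setting one key to zero changes the gradient of any $f^{(i)}$ by at most
$$\epsilon\sqrt T\,C_2^{J+1}B^{-J/2}\le A\epsilon,\qquad A=C_2^{J+1}(2C_3)^{J/2}.$$

Fix a key group $i$, with key $u$, and condition on the earlier groups. Modify the auxiliary run so that its state stays at $i$ once it gets there. Everything before that moment is independent of $u$. The modified run is therefore a procedure as in Lemma 6, with $f_u=f^{(i)}$ and $\gamma=A\epsilon$. It agrees with the auxiliary run up to and including the point that moves the state beyond $i$. By (6), that point satisfies (12).

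Suppose that the calls answered in state $i$ have total charge at most $c_1/(6A^2)$. This is less than 1, so each gradient call among them has charge $\epsilon^2/(Ds_k^2)$. Consequently
$$\sum_k\gamma^2/s_k^2\le c_1D/6\le c_1q.$$
There are also at most $c_1D/6\le c_1q$ value calls among them. By Lemma 6, the probability of leaving state $i$ this cheaply is at most $2(N+1)e^{-c_1q}$.

**Conclusion.** There are at most $T$ key groups, and $q\ge p$. Choose $C_4$ so that all the exceptional events above have total probability at most $1/4$.

Outside these events, a successful output lies in $E_\ell$. Since there is no jump, the state has already reached $\ell$, and it has left every key group. Calls answered in different states are distinct, so the total charge exceeds
$$\Big(\frac B2\Big)^J\frac{c_1}{6A^2}\ \ge\ \frac{c_1\,T}{6\,(8C_3^2)^J\,C_2^{2J+2}}\ \ge\ C^{-J}T$$
for large $C$. This contradicts the budget. Hence the success probability, averaged over the hidden vectors, is at most $1/4$. Some fixed choice of these vectors has the same property. ∎

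**Remark 1 (bounds alone).** The conic block may be replaced by a box, so that no equality constraints are needed. In the coordinates of the depth-0 proof of Lemma 4, fix $\tau=2$, and rescale the resulting box along with the functions. Then (5) applies and $|a|\le2$, so $\kappa\ge3$. Taking $y'=2\operatorname{sign}(u)/\sqrt q$ in (3) gives $\kappa(\frac32-a)\le\frac4{10}$, hence $a>1$. The rest of the proof is unchanged. This box has diameter depending on $\epsilon$, whereas the conic block is scale invariant.

**Remark 2 (polylogarithmic rank).** Fix $\delta\in(0,1)$, and take $J=\lfloor\delta\log T/\log C\rfloor$ for large $T$. Then a charge of $T^{1-\delta}$ is necessary whenever $r\ge C_\delta\log T\,\log(NT)$, where $C_\delta$ depends only on $\delta$.

### 4.5 Fixed Noise Distributions

We finish by specializing to gradient estimates with a fixed distribution.

**Corollary 1.** *Suppose that only gradient calls with variance $s^2$ are available, and let*
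$$N_*=T\big(1+(r+m)s^2/\epsilon^2\big).$$
*If $T\ge C^J$ and $r\ge2CJT^{1/J}\log N_*$, then the number of calls needed to succeed with probability $3/4$ on $\mathcal P(L,\Delta,r,m)$ lies between $\frac12C^{-J}N_*$ and $O(N_*)$.*

*Proof.* Each call has charge between $T/N_*$ and $2T/N_*$. Apply Theorem 1, and apply Theorem 2 with $N=\lfloor N_*\rfloor$. ∎

In this regime, when $rs^2\ge\epsilon^2$, allowing $m$ bounds multiplies the complexity by a factor of order $1+m/r$.

The lower bound also holds for any fixed Gaussian covariance $\Sigma\succeq s^2I$, because an algorithm could add the extra noise itself. In particular, it covers the covariance $s^2(I+\mathbf 1\mathbf 1^T)$ used in the experiments of [6].

**Corollary 2.** *Let $N_*=T(1+\sigma^2/\epsilon^2)$, and suppose that $T\ge C^J$ and $n\ge2CJT^{1/J}\log N_*$. Let $\omega$ have law $\mathcal N(0,\frac{\sigma^2}{4n}I)$, or this law conditioned on $\|\omega\|\le\sigma$. Suppose that each query returns the gradient of $f(x)+\omega^Tx$ for a fresh $\omega$.*

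*For every algorithm making at most $C^{-J}N_*/6$ queries, there is $f:\mathbb R^n\to\mathbb R$, with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, such that the output has $\|\nabla f\|>\epsilon$ with probability at least $1/2$. If $n\ge1+\sigma^2/\epsilon^2$, this remains true when each query also returns $f(x)$ exactly.*

*Proof.* Take $r=n$ and $m=0$, so that $\chi=\|\nabla f\|$. A Gaussian gradient call has charge $\min\{1,4\epsilon^2/\sigma^2\}\le5T/N_*$. If $n\ge1+\sigma^2/\epsilon^2$, a value call has charge at most $T/N_*$. Theorem 2, with $N=\lfloor N_*\rfloor$, bounds the success probability by $1/4$.

The Gaussian vector has norm greater than $\sigma$ with probability at most $e^{-n/2}$. Conditioning every sample therefore changes the law of the run by at most $N_*e^{-n/2}\le1/4$ in total variation. ∎

Every sample function in Corollary 2 has an $L$-Lipschitz gradient. The rate $\epsilon^{-4}$ is therefore optimal for mean-square smooth problems when each sample is evaluated once, which answers the question in [2]. Evaluating a sample at more than one point, as in [8], is necessary to obtain $\epsilon^{-3}$ on that class.

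## 5 Conclusion

We have determined, up to constants, the cost of finding approximate KKT points under additive Gaussian noise and linear constraints. The noise matters in $r+m$ dimensions, of which $r$ come from curvature and $m$ from inequalities. The nonlinearity that biases the SQP direction in [6] thus corresponds to a cost for every method with feasible evaluations. Adaptive choice of accuracy does not reduce this cost in the worst case, and batched SQP steps attain it.

Three questions remain. Our lower bounds apply to any larger class with nonlinear constraints, but the matching upper bound is proved only for affine $c$. The lower bound in terms of $m$ uses feasible evaluations, and we do not know its analogue when infeasible evaluations are allowed. Finally, for polylogarithmic $r$ our bounds differ by an arbitrarily small power of $T$, and they do not determine the complexity for bounded $r$.
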